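# On the best residual rate of the parallel regularization-proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the parallel regularization-proximal point method of Anh and Chung can reduce the residual of a consistent system of $N\ge2$ monotone equations with exact data. Suppose that the proximal parameters $\gamma_n$ are nondecreasing and $\gamma_n/(n+1)$ is nonincreasing. For $L$-Lipschitz operators and initial error at most one, the best worst-case residual at step $n$ is then $\min\{L,\gamma_n/\sqrt{n+1}\}$, up to absolute constants. The lower bound holds even if the regularization parameters are chosen with full knowledge of the system. In particular, the choice $\gamma_n=\gamma_0\sqrt{n+1}$, proposed for inverse-strongly monotone operators, admits no uniform rate for Lipschitz monotone ones. We also construct a nondecreasing sequence $\gamma_n=O(n^{1/2-\eta})$, $\eta>0$, for which the best worst-case residual over monotone systems without a common Lipschitz bound is unbounded.

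*Keywords:* monotone operator, proximal point method, iterative regularization, parallel computation, lower bound.

*Mathematics Subject Classification:* 47H05, 47J06, 47J25, 65J20, 65Y05.

## 1. Introduction

Feasibility problems and inverse problems with several data sets lead to systems of operator equations, which it is natural to distribute among processors. For an ill-posed system the error of an iterative method may decay arbitrarily slowly. The residual is then the quantity for which one can hope to have a uniform estimate.

Anh and Chung [1, 2] studied a parallel regularization-proximal point (PRPXP) method and obtained its strong convergence for inverse-strongly monotone operators. Anh, Buong and Hieu [3] extended it to Banach spaces and estimated the residuals along the regularization path.

For a single equation, residual rates are well understood. Brézis and Lions [4] proved the bound $O((\sum_{j\le n}\lambda_j^2)^{-1/2})$ for the proximal point method with arbitrary steps $\lambda_j$. Halpern's iteration has fixed-point residual $O(1/n)$ [5, 6], which is optimal [7], and related rates are derived from Tikhonov regularization in [8, 9]. The Halpern estimates apply to the PRPXP method with a constant proximal parameter, whereas [1] requires this parameter to tend to infinity. Convergence thresholds for related viscosity iterations with vanishing resolvent steps are given in [10]. The quadratic damping produced by a skew resolvent, which we use below, also appears there.

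Here we ask what any choice of parameters can achieve for a consistent system

$$A_i(x)=0,\qquad i=1,\dots,N,\quad N\ge2,\tag{1}$$

of continuous monotone operators on a real Hilbert space $H$. With exact data, $z_0=0$, $\gamma_n>0$ and $\alpha_n\ge0$, the PRPXP method reads

$$A_i(z_n^i)+\Big(\frac{\alpha_n}{N}+\gamma_n\Big)z_n^i=\gamma_nz_n,\qquad z_{n+1}=\frac1N\sum_{i=1}^Nz_n^i.\tag{2}$$

Let $x^\dagger$ be the minimal-norm solution of (1). Denote by $\mathcal M(L)$ the class of systems, in arbitrary Hilbert spaces, with $\|x^\dagger\|\le1$ and $L$-Lipschitz operators. The value $L=\infty$ means that no Lipschitz bound is imposed. Put

$$r_n=\Big(\frac1N\sum_{i=1}^N\|A_i(z_n^i)\|^2\Big)^{1/2},\qquad E_n(L)=\sup_{\mathcal M(L)}\ \inf_{\alpha_0,\dots,\alpha_n\ge0}r_n .$$

Since the infimum is taken after the system is fixed, a lower bound for $E_n(L)$ applies to every a priori or a posteriori rule for $\alpha_n$. We say that $\{\gamma_n\}$ *admits a uniform rate* on $\mathcal M(L)$ if $\sup_{\mathcal M(L)}r_n\to0$ for some sequence $\{\alpha_n\}$. We call $\{\gamma_n\}$ *regular* if it is nondecreasing and $\gamma_n/(n+1)$ is nonincreasing.

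Our main result is that, for regular sequences,

$$E_n(L)\asymp\min\Big\{L,\frac{\gamma_n}{\sqrt{n+1}}\Big\}$$

with absolute constants. One explicit sequence $\{\alpha_n\}$ attains this order for all $n$ and $L$. Hence a regular sequence admits a uniform rate exactly when $\gamma_n=o(\sqrt n)$, a condition which the choice $\gamma_n=\gamma_0\sqrt{n+1}$ of [1, Remark 3.1] just fails.

Section 2 contains the lower bounds. Section 3 gives the matching upper bound and treats inverse-strongly monotone systems. Section 4 shows that, for $L=\infty$, regularity cannot be weakened to monotonicity of $\{\gamma_n\}$.

## 2. Lower bounds for the residual

We first fix some notation. Let

$$\lambda_n=\frac1{\gamma_n+\alpha_n/N},\qquad\beta_n=\frac{\lambda_n\alpha_n}{N},\qquad u_n=(1-\beta_n)z_n .$$

Then $\lambda_n\gamma_n=1-\beta_n$ and $z_n^i=(I+\lambda_nA_i)^{-1}u_n$. The resolvents are nonexpansive and fix $x^\dagger$, so by induction

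$$\|z_n-x^\dagger\|,\ \ \|u_n-x^\dagger\|,\ \ \|z_n^i-x^\dagger\|\ \le\ \|x^\dagger\|.\tag{3}$$

All our examples have the form $A_i(z)=B_i(z+x_0)$ with linear monotone $B_i$. Then $-x_0$ is a solution, and $x_j=z_j+x_0$ satisfies

$$x_{j+1}=\frac1N\sum_{i=1}^N(I+\lambda_jB_i)^{-1}\big((1-\beta_j)x_j+\beta_jx_0\big),\qquad\|x_j\|\le\|x_0\|.\tag{4}$$

The residual is homogeneous in $x_0$, and squared residuals add under orthogonal sums of systems. Complex spaces are regarded as real ones, and $\omega$ is a primitive $N$-th root of unity, so that $\sum_{i=1}^N\omega^i=0$.

For $0\le m\le n$ we write

$$\sigma_{m,n}=\prod_{j=m}^n(1-\beta_j).$$

If $\xi_0=1$ and $\xi_{j+1}=t_j((1-\beta_j)\xi_j+\beta_j)$ with $t_j\in[0,1]$, then $\xi_j\in[0,1]$, and induction gives

$$\xi_{n+1}\ge\big(\sigma_{m,n}\xi_m+1-\sigma_{m,n}\big)\prod_{j=m}^nt_j.\tag{5}$$

**Lemma 2.1.** *Let $0\le m\le n$, $0<\Lambda\le\gamma_n$ and $0<\theta\le1$, and suppose that*

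$$\theta^2\sum_{j=m}^n\min\{1,\Lambda/\gamma_j\}\le\frac12 .$$

*There is a system of $\Lambda^{-1}$-inverse-strongly monotone affine operators on $\mathbb C^2$, with $\|x^\dagger\|\le1$, such that*

$$r_n\ge\tfrac14\Lambda\theta(1-\sigma_{m,n})$$

*for every $\{\alpha_j\}$. If $m=0$, then $r_n\ge\Lambda\theta/4$.*

*Proof.* Take $x_0=(1,0)$ and $B_i=\Lambda v_iv_i^*$, where $v_i=(\theta,\omega^i\sqrt{1-\theta^2})$. The mean of the projectors $v_iv_i^*$ is $\operatorname{diag}(\theta^2,1-\theta^2)$. Hence $x_j=\xi_jx_0$, where

$$\xi_{j+1}=\Big(1-\frac{\theta^2\lambda_j\Lambda}{1+\lambda_j\Lambda}\Big)\big((1-\beta_j)\xi_j+\beta_j\big),\qquad r_n=\frac{\Lambda\theta\big((1-\beta_n)\xi_n+\beta_n\big)}{1+\lambda_n\Lambda}\ge\frac{\Lambda\theta}2\,\xi_{n+1}.\tag{6}$$

The product in (5) is at least $1/2$, which gives both estimates. ∎

The next example keeps the Lipschitz constant small. A slow rotation moves the error towards a coordinate that contributes to the residual. While the steps are large, damping of that coordinate holds the rotation back, as in the Zeno effect [11]. During the last steps the damping is too weak to do so.

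**Lemma 2.2.** *Let $\{\gamma_j\}$ be nondecreasing, and let $0\le m\le n$ and $\kappa>0$ satisfy*

$$\kappa\sum_{j=m}^n\gamma_j^{-1}\ge\sqrt m,\qquad\kappa^2\sum_{j=m}^n\gamma_j^{-2}\le6.\tag{7}$$

*There is a system in $\mathcal M(2\kappa)$ on $\mathbb R^8$, with skew-symmetric $B_i$, such that $r_n\ge e^{-6}\kappa/13$ for every $\{\alpha_j\}$.*

*Proof.* For $0\le b\le\kappa$, define on $\mathbb R\times\mathbb R\times\mathbb C$ the skew-symmetric operators

$$B_i(\xi,\zeta,y)=\big(b\zeta,\ -b\xi+\kappa\operatorname{Re}(\omega^{-i}y),\ -\kappa\omega^i\zeta\big).$$

Their norms are at most $2\kappa$. If the last component of $(I+\lambda B_i)(\xi,\zeta,y)$ vanishes, then $y=\lambda\kappa\omega^i\zeta$, and the first two equations do not depend on $i$. Thus for $x_0=(\xi_0,\zeta_0,0)$ we have $x_j=(\xi_j,\zeta_j,0)$, with

$$\begin{aligned}\xi_{j+1}&=(1-\beta_j)\xi_j+\beta_j\xi_0-\lambda_jb\zeta_{j+1},\\(1+\lambda_j^2\kappa^2)\zeta_{j+1}&=(1-\beta_j)\zeta_j+\beta_j\zeta_0+\lambda_jb\xi_{j+1}.\end{aligned}\tag{8}$$

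The last component of $B_i$ shows that $r_n\ge\kappa|\zeta_{n+1}|$. By (7), $\prod_{j=m}^n(1+\lambda_j^2\kappa^2)\le e^6$. Write $\sigma=\sigma_{m,n}$.

*First system.* Take $b=0$ and $x_0=(0,1,0)$. Inequality (5) gives

$$r_n\ge e^{-6}\kappa(1-\sigma).\tag{9}$$

For $m=0$ it gives $r_n\ge e^{-6}\kappa$, which suffices. Assume from now on that $m\ge1$.

*Second system.* Let $T=\sum_{j=m}^n\gamma_j^{-1}$, $b=1/(4T)$ and $x_0=(1,0,0)$. By (7), $b\le\kappa/(4\sqrt m)$. The numbers $Z_j=b(\gamma_j+\kappa)/\kappa^2$ are nondecreasing and satisfy

$$(\beta_j+\lambda_j^2\kappa^2)Z_j\ge b\Big(\frac{\beta_j}\kappa+\lambda_j^2\kappa+(1-\beta_j)\lambda_j\Big)\ge\lambda_jb,$$

because $\kappa^{-1}+\lambda_j^2\kappa\ge\lambda_j$. Since $|\xi_{j+1}|\le1$ and $\zeta_0=0$, induction in (8) yields $|\zeta_j|,|\zeta_{j+1}|\le Z_j$. Using (8) once more, we get

$$\lambda_j|\zeta_{j+1}|\le\frac{\lambda_jZ_j+\lambda_j^2b}{1+\lambda_j^2\kappa^2}\le\frac b{\kappa^2}\cdot\frac{1+\lambda_j\kappa+\lambda_j^2\kappa^2}{1+\lambda_j^2\kappa^2}\le\frac{2b}{\kappa^2}.$$

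Apply this bound for $j<m$, and the bound $|\zeta_{j+1}|\le1$ for $j\ge m$. The first equation of (8) then gives

$$1-\xi_j\le\frac{2mb^2}{\kappa^2}+bT\le\frac38,\qquad j\le n+1.$$

Thus $\xi_j\ge1/2$, and consequently $\zeta_j\ge0$, for $j\le n+1$. For $m\le j\le n$ we have $\lambda_j\prod_{l=j+1}^n(1-\beta_l)\ge\sigma/\gamma_j$. Therefore the second equation of (8) implies

$$r_n\ge\kappa\zeta_{n+1}\ge e^{-6}\kappa\,\frac{bT\sigma}2=\frac{e^{-6}\kappa\sigma}8.\tag{10}$$

Take the orthogonal sum of the two systems, dividing both initial vectors by $\sqrt2$. Since $\max\{1-\sigma,\sigma/8\}\ge1/9$ and $9\sqrt2<13$, the assertion follows from (9) and (10). ∎

**Theorem 2.1.** *Let $0<L\le\infty$ and $c_0=e^{-6}/26$.*

i. *If $\{\gamma_n\}$ is regular, then $E_n(L)\ge c_0\min\{L,\gamma_n/\sqrt{n+1}\}$ for all $n$.*

ii. *If $\{\gamma_n\}$ is any nondecreasing sequence such that $\gamma_n/\sqrt n\not\to0$, then $\limsup_nE_n(L)>0$.*

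*In both cases, affine systems on $\mathbb R^8$ with skew-symmetric linear parts suffice.*

*Proof.* (i) Put $\kappa=\frac12\min\{L,\gamma_n/\sqrt{n+1}\}$. Let $m\le n$ be the largest index satisfying the first inequality in (7). It exists because $m=0$ qualifies, and by maximality

$$\kappa\sum_{j=m+1}^n\gamma_j^{-1}<\sqrt{m+1}.\tag{11}$$

Regularity gives $\gamma_j\le2\gamma_m$ for $j\le2m+1$. It follows that $\kappa/\gamma_m\le2/\sqrt{m+1}$: use (11) if $n\ge2m+1$, and the definition of $\kappa$ otherwise. Hence

$$\kappa^2\sum_{j=m}^n\gamma_j^{-2}\le\frac\kappa{\gamma_m}\Big(\frac\kappa{\gamma_m}+\sqrt{m+1}\Big)\le6,$$

and Lemma 2.2 applies.

(ii) If $\sum\gamma_j^{-1}<\infty$, then (7) holds for all $n$ with $m=0$ and one small $\kappa\le L/2$. Otherwise, given $m$, put $\kappa=\frac12\min\{L,\gamma_m/\sqrt{m+1}\}$, and let $n\ge m$ be the first index satisfying the first inequality in (7). Then

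$$\kappa^2\sum_{j=m}^n\gamma_j^{-2}\le\frac\kappa{\gamma_m}\Big(\sqrt m+\frac\kappa{\gamma_m}\Big)\le1.$$

Thus for every $m$ there is $n\ge m$ with $E_n(L)\ge c_0\min\{L,\gamma_m/\sqrt{m+1}\}$. ∎

**Corollary 2.1.** *Let $\{\gamma_n\}$ be as in part (ii), let $0<L<\infty$, and let $0<\delta_n\to0$. There is one affine system in $\mathcal M(L)$ on $\ell^2$ such that $\limsup_nr_n/\delta_n=\infty$ for every $\{\alpha_n\}$.*

*Proof.* Choose $c>0$, indices $n_1<n_2<\cdots$ with $\delta_{n_l}\le4^{-l}$, and systems from Theorem 2.1 with $r_{n_l}\ge c$ for every $\{\alpha_n\}$. Multiply the $l$-th initial vector by $2^{-l}$ and take the orthogonal sum. ∎

**Remark 2.1.** Since $z_n^i=u_n-\lambda_nA_i(z_n^i)$, the root mean square of $\|z_n^i-z_{n+1}\|$ is at most $r_n/\gamma_n$. For finite $L$, the residual at the common point $z_{n+1}$ therefore differs from $r_n$ by at most $Lr_n/\gamma_n$. The two residuals have the same order once $\gamma_n\ge2L$.

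**Remark 2.2.** The absence of a uniform rate does not exclude convergence. Take $\gamma_n=\gamma_0\sqrt{n+1}$ and $\alpha_n=1/(\sqrt{n+1}\,\log(n+2))$. Then $\sum\beta_n=\infty$ and $\lambda_n^2/\beta_n\to\infty$ (compare [10]). Firm nonexpansiveness of the resolvents gives

$$\|z_{n+1}-x^\dagger\|^2\le(1-\beta_n)\|z_n-x^\dagger\|^2+\beta_nb_n,\qquad b_n=2\langle x^\dagger,x^\dagger-u_n\rangle-\frac{\lambda_n^2}{\beta_n}r_n^2 .$$

Along any subsequence with $b_n\ge0$ we have $r_n\to0$, so the weak cluster points of $u_n$ along it solve (1), by maximal monotonicity. As $x^\dagger$ has minimal norm, $\limsup b_n\le0$. The standard lemma on such recursions [3, Lemma 1.6] shows that $z_n\to x^\dagger$ for every consistent monotone system.

## 3. An optimal choice of the regularization parameters

Write $a_n^i=A_i(z_n^i)$ and $\bar a_n=\frac1N\sum_ia_n^i$. For $\|x^\dagger\|\le1$, the identity $z_n^i=u_n-\lambda_na_n^i$ and (3) give

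$$\lambda_nr_n^2+\frac1N\sum_{i=1}^N\langle a_n^i,z_n^i-x^\dagger\rangle=\langle\bar a_n,u_n-x^\dagger\rangle\le\|\bar a_n\|.\tag{12}$$

Each term of the sum is nonnegative, so it remains to estimate $\bar a_n$. We choose

$$\alpha_n=\frac{7N\gamma_n}{n+1}.\tag{13}$$

As in the analysis of Halpern's iteration in [5], we compare consecutive steps. The change of $\lambda_n$ creates an additional term, which (12) controls.

**Lemma 3.1.** *Let $\{\gamma_n\}$ be regular and let $\alpha_n$ be given by (13). Then $\|\bar a_n\|\le21\gamma_n/(n+1)$ for every system in $\mathcal M(\infty)$.*

*Proof.* Put $\varepsilon_n=\alpha_n/N$. Averaging (2), we obtain

$$v_n:=\gamma_n(z_{n+1}-z_n)=-\bar a_n-\varepsilon_nz_{n+1}.$$

Since $\|z_{n+1}\|\le2$, it is enough to prove $\|v_n\|\le\varepsilon_n$. For $n=0$ this follows from $\|v_0\|\le2\gamma_0$.

Let $n\ge1$ and suppose that $\|v_{n-1}\|\le\varepsilon_{n-1}$. By regularity,

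$$1\le\frac{\varepsilon_{n-1}}{\varepsilon_n}\le\frac{n+1}n,\qquad\frac n{n+1}\le\frac{\lambda_{n-1}}{\lambda_n}\le\frac{n+1}n.\tag{14}$$

In particular, $(\lambda_n-\lambda_{n-1})^2\le\lambda_n\lambda_{n-1}/(n(n+1))$.

Equip $H^N$ with the averaged inner product and put $w_n=(a_n^i-\bar a_n)_{i=1}^N$. Then $z_n^i=z_{n+1}-\lambda_nw_n^i$. By (12) and the induction hypothesis, $\lambda_{n-1}\|w_{n-1}\|^2\le3\varepsilon_{n-1}$. Monotonicity of $A_i$ at $z_n^i$ and $z_{n-1}^i$, averaged over $i$, gives

$$\begin{aligned}\langle\bar a_n-\bar a_{n-1},z_{n+1}-z_n\rangle&\ge\langle w_n-w_{n-1},\lambda_nw_n-\lambda_{n-1}w_{n-1}\rangle\\&=\lambda_n\|w_n-w_{n-1}\|^2+(\lambda_n-\lambda_{n-1})\langle w_n-w_{n-1},w_{n-1}\rangle\\&\ge-\frac{(\lambda_n-\lambda_{n-1})^2}{4\lambda_n}\|w_{n-1}\|^2\ge-\frac{3\varepsilon_n}{4n^2}.\end{aligned}$$

On the other hand,

$$\bar a_n-\bar a_{n-1}=-\Big(1+\frac7{n+1}\Big)v_n+v_{n-1}+(\varepsilon_{n-1}-\varepsilon_n)z_n.$$

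Substitute this, multiply by $\gamma_n=(n+1)\varepsilon_n/7$, and use (14). For $t=\|v_n\|/\varepsilon_n$ we find

$$\Big(1+\frac7{n+1}\Big)t^2\le\Big(1+\frac3n\Big)t+\frac{3(n+1)}{28n^2}.$$

If $t>1$, this forces

$$7<\frac{3(n+1)}n+\frac{3(n+1)^2}{28n^2}\le6+\frac37,$$

which is impossible. ∎

**Theorem 3.1.** *Let $\{\gamma_n\}$ be regular, let $0<L\le\infty$, and let $\alpha_n$ be given by (13). Then, for all $n$,*

$$c_0\min\Big\{L,\frac{\gamma_n}{\sqrt{n+1}}\Big\}\le E_n(L)\le\sup_{\mathcal M(L)}r_n\le13\min\Big\{L,\frac{\gamma_n}{\sqrt{n+1}}\Big\}.$$

*Consequently, a regular sequence admits a uniform rate on $\mathcal M(L)$ if and only if $\gamma_n=o(\sqrt n)$.*

*Proof.* The lower bound is Theorem 2.1(i). By (3), $r_n\le L$. Since $\lambda_n\ge1/(8\gamma_n)$, relation (12) and Lemma 3.1 give $r_n^2\le168\gamma_n^2/(n+1)$. ∎

We next return to the operators considered in [1]. Let $\widetilde E_n(L)$ be defined like $E_n(L)$, with the supremum restricted to $L^{-1}$-inverse-strongly monotone systems.

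**Theorem 3.2.** *Let $\{\gamma_n\}$ be nondecreasing, with $\gamma_n/\sqrt{n+1}$ nonincreasing. Whenever $\gamma_n/(n+1)\le L\le\gamma_n$,*

$$\frac18\sqrt{\frac{L\gamma_n}{n+1}}\le\widetilde E_n(L)\le5\sqrt{\frac{L\gamma_n}{n+1}},$$

*and the upper bound holds with the parameters (13).*

*Proof.* The averaged sum in (12) is now at least $r_n^2/L$, so Lemma 3.1 gives the upper bound. For the lower bound, note that $\sum_{j\le n}\gamma_j^{-1}\le2(n+1)/\gamma_n$. Apply Lemma 2.1 with $m=0$, $\Lambda=L$ and $\theta^2=\gamma_n/(4L(n+1))$. ∎

**Remark 3.1.** For constant $\gamma_n$, the upper estimate $O(n^{-1/2})$ already follows from (12) and the known rate of Halpern's iteration [5, 6]. Lemma 3.1 also holds for $N=1$, where $r_n=\|\bar a_n\|$. Thus for $\gamma_n=\gamma_0\sqrt{n+1}$ a single monotone equation has residual $O(n^{-1/2})$, while two equations have no uniform rate.

**Remark 3.2.** For $\gamma_n=\gamma_0\sqrt{n+1}$, Theorem 3.2 gives the optimal order $n^{-1/4}$. The parameter conditions of [1, Theorem 3.1] allow no better worst-case order than $n^{-1/8}$. Indeed, they imply $0\le\alpha_n-\alpha_{n+1}=O(\alpha_n^5)$, whence $\alpha_n\ge cn^{-1/4}$ for some $c>0$. For large $n$, take $\Lambda=L$ and $\theta^2=\alpha_n/(2NL)$ in (6). Then $1-\xi_{j+1}\le(1-\beta_j)(1-\xi_j)+\beta_j/2$ for $j\le n$. Hence $\xi_{n+1}\ge1/2$ and $r_n\ge\frac14\sqrt{L\alpha_n/(2N)}$.

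## 4. Proximal parameters with jumps

By Theorem 3.1, every power $\gamma_n=(n+1)^q$ with $0\le q<1/2$ admits a uniform rate on $\mathcal M(\infty)$. We now construct a nondecreasing sequence which lies, up to a constant factor, between two such powers and for which $E_n(\infty)$ is unbounded.

Each doubling of $\gamma_n$ imprints a step on a signal travelling through the state space. A Fejér polynomial [12] turns this step into a shorter and higher pulse, and the next doubling occurs during that pulse. A similar alternation of step multipliers and convolutions is used for quantum ordered search in [13].

We start with the parameters. Fix an integer $d$ such that

$$G:=\frac1{72}\sum_{l=1}^d\frac1l\ge8,$$

put $K=2(d+1)$, and define $\eta>0$ by $K^{14\eta}=2$. For $s=1,2,4,8,\dots$ set

$$P=K^s,\qquad n+1=P^{14},\qquad g=4^{-s}P^7,\qquad\nu=2^sg,\qquad M=2^{s+2}P^{14},$$

$$\ell_k=K^{s-k}P^4\quad(0\le k\le s),\qquad T_k=(d+1)\sum_{l<k}\ell_l\quad(0\le k\le s+1).$$

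Thus $g=(n+1)^{1/2-2\eta}$, $\nu=(n+1)^{1/2-\eta}$ and $T_{s+1}\le P^6$.

The *window* $W$ is an interval of indices ending at $n$ and consisting of consecutive stages $k=0,\dots,s$. Stage $k$ contains $(d+1)\ell_k2^{k-s}$ indices, on which we set $\gamma_j=2^kg$. The window has at most $P^6$ indices, and windows for different $s$ are disjoint. Outside the windows, put $\gamma_0=1$ and $\gamma_j=\max\{\gamma_{j-1},(j+1)^{1/2-2\eta}\}$.

The value reached in the preceding window is at most $P^{7/2}\le g$. Hence the sequence is nondecreasing, and

$$(j+1)^{1/2-2\eta}\le\gamma_j\le2(j+1)^{1/2-\eta}.\tag{15}$$

For fixed $s$, consider the filters

$$p_{k+1}(t)=\frac1{12}\sum_{l=1}^d\frac{q_k(t-(d+1+l)\ell_k)-q_k(t-(d+1-l)\ell_k)}l,\qquad k=1,\dots,s.\tag{16}$$

We realize them by a contraction, using Willems' construction of a storage function [14].

**Lemma 4.1.** *There are a finite-dimensional complex Hilbert space $X$, a unit vector $x_0\in X$, and linear maps $U:X\to X$, $V:\mathbb C^{s+1}\to X$, $F:X\to\mathbb C^{s+1}$ such that*

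$$\|Ux+Vq\|^2+\|Fx\|^2\le\|x\|^2+\|q\|^2,\tag{17}$$

*with the following property. If $x(t+1)=Ux(t)+Vq(t)$ starts from $x_0$ and $p(t)=Fx(t)$, then $p_1$ equals $M^{-1/2}$ at the first $M$ times and vanishes afterwards. The other components satisfy (16), with $q=0$ before the start.*

*Proof.* Let $X=\mathbb C^M\oplus X_1\oplus\dots\oplus X_s$. The first summand outputs its first coordinate as $p_1$, shifts the other coordinates and appends a zero. Its squared norm decreases by exactly $|p_1|^2$. In $x_0$, all its coordinates equal $M^{-1/2}$ and the other summands vanish.

The space $X_k$ stores the last $(2d+1)\ell_k$ values of $q_k$, which determine the current output $p_{k+1}$. The classical bound $|\sum_{l=1}^d l^{-1}\sin l\vartheta|\le3$ shows that the Fourier multiplier of (16) has modulus at most $1/2$. Hence, on square-summable histories $(q_k(t))_{t<0}$, the Hermitian form

$$\sum_{t<0}\big(|q_k(t)|^2-|p_{k+1}(t)|^2\big)$$

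lies between $\frac34\sum|q_k(t)|^2$ and $\sum|q_k(t)|^2$.

Give $X_k$ the quotient Hilbert norm, whose square is the infimum of this form over histories with the prescribed last values. Appending one input to a history shows that the squared norm increases by at most $|q_k|^2-|p_{k+1}|^2$. Discard the input $q_{s+1}$ and add these inequalities to obtain (17). ∎

Let $C=\operatorname{diag}(c_1,\dots,c_{s+1})$, where $c_k=2^kg$. On $X\oplus\mathbb C^{s+1}$ define

$$\mathcal U_i(x,y)=(Ux+\omega^{-i}Vy,\ \omega^iFx),\qquad D(x,y)=(\sqrt\nu\,x,\ C^{1/2}y),\qquad B_i=D(I-\mathcal U_i)D.$$

By (17), each $\mathcal U_i$ is a contraction, so $B_i$ is monotone. We take $(x_0,0)$ as the initial vector in (4).

**Lemma 4.2.** *For all sufficiently large $s$, this system satisfies $r_n\ge2^{3s/2}/12$ for every $\{\alpha_j\}$ such that*

$$\delta:=1-\prod_{j\in W}(1-\beta_j)\le P^{-3}.$$

*Proof.* The equation $(I+\lambda B_i)(x,y)=(u,0)$ is equivalent to

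$$y=\lambda\omega^i\sqrt\nu\,(I+\lambda C)^{-1}C^{1/2}Fx,\qquad x+\lambda\nu(I-U_\lambda)x=u,$$

where

$$U_\lambda=U+V\rho(\lambda)F,\qquad\rho(\lambda)=\lambda C(I+\lambda C)^{-1}.$$

The diagonal entries $\rho_k(\lambda)$ lie in $[0,1]$, so $U_\lambda$ is a contraction by (17). Averaging over $i$ removes $y$, and therefore the iterates $x_j$ stay in $X$.

The second component of $B_i(x,y)$ is $-y/\lambda$. Since $c_{s+1}=2\nu$ and $\lambda_n\le1/\nu$, we get

$$r_n\ge\frac\nu3\,|(Fx_{n+1})_{s+1}|.\tag{18}$$

*Step 1. A representation of the iterate.* Let $\tau_j$ be independent geometric random variables on $\{0,1,\dots\}$ with means $\lambda_j\nu$. Their variances are $\lambda_j\nu(1+\lambda_j\nu)$, and the Neumann series gives

$$\big(I+\lambda_j\nu(I-U_{\lambda_j})\big)^{-1}=\mathbb E\,U_{\lambda_j}^{\tau_j}.$$

Independently, mark each index $j\le n$ with probability $\beta_j$. Let $J$ be the last marked index, with $J=0$ if there is none. By (4),

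$$x_{n+1}=\mathbb E\big[U_{\lambda_n}^{\tau_n}\cdots U_{\lambda_J}^{\tau_J}x_0\big].\tag{19}$$

Call one application of an operator $U_{\lambda_j}$ a *tick*. Each realization in (19) is a trajectory from Lemma 4.1 in which $q_k=\rho_k(\lambda_j)p_k$ at the ticks belonging to index $j$. The absolute values of the coefficients in (16) sum to $12G$. Thus, in every realization,

$$|p_{k+1}(t)|\le(12G)^kM^{-1/2}.\tag{20}$$

*Step 2. The typical realizations.* Let $T_k'$ be the sum of the $\tau_j$ over stages $0,\dots,k-1$. Consider the event

$$J\notin W,\qquad\sum_{j\le n}\tau_j<M,\qquad|T_k'-T_k|<\tfrac12P^4\quad(1\le k\le s+1).\tag{21}$$

The first condition fails with probability $\delta$. By (15), $\sum_{j\le n}\gamma_j^{-1}\le2(n+1)/g$. Hence $\sum_{j\le n}\tau_j$ has mean at most $M/2$ and variance at most $(1+\nu)M/2$.

For $j\in W$ we have $\beta_j\le\delta$. Thus $|\mathbb ET_k'-T_k|\le\delta T_k\le P^3$, and the variance of $T_k'$ is at most $(1+2^s)P^6$. By Chebyshev's inequality, (21) fails with probability at most

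$$P^{-3}+\frac{2(1+\nu)}M+\frac{16(s+1)(1+2^s)}{P^2}\le\frac1P$$

for large $s$.

*Step 3. Amplification.* Fix a realization satisfying (21), and number its ticks so that the first tick in $W$ is $0$. Stage $k$ then consists of the ticks $T_k'\le t<T_{k+1}'$, and the final state is $x(T_{s+1}')$.

For the moment, replace $\rho(\lambda_j)$ by $\rho(1/\gamma_j)$ for $j\in W$. Then $\rho_k=2/3$ in stage $k-1$ and $\rho_k=1/2$ in stage $k$. We claim that, for $1\le k\le s+1$,

$$p_k(t)=G^{k-1}M^{-1/2}\qquad\text{if }|t-T_k|\le\tfrac12\ell_{k-1}\text{ and }t\le T_{s+1}'.\tag{22}$$

For $k=1$ this follows from the first two conditions in (21). Suppose it holds for some $k\le s$, and let $|t-T_{k+1}|\le\ell_k/2$. The two arguments of $q_k$ in (16) belong, respectively, to

$$\big[T_k-(d+\tfrac12)\ell_k,\ T_k-\tfrac12\ell_k\big]\quad\text{and}\quad\big[T_k+\tfrac12\ell_k,\ T_k+(d+\tfrac12)\ell_k\big].$$

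Both intervals lie within $\ell_{k-1}/2=(d+1)\ell_k$ of $T_k$. Since $\ell_k\ge P^4$, condition (21) places the first interval in stage $k-1$ and the second in stage $k$. Consequently,

$$p_{k+1}(t)=\frac1{12}\Big(\frac23-\frac12\Big)\sum_{l=1}^d\frac1l\cdot G^{k-1}M^{-1/2}=G^kM^{-1/2}.$$

This proves (22). In particular, the final output is $p_{s+1}(T'_{s+1})=G^sM^{-1/2}$.

Restoring the true multipliers changes each $\rho_k$ by at most $\beta_j\le\delta$. By (20) and induction on $k$, it changes $p_{k+1}$ by at most $k\delta(12G)^kM^{-1/2}$. Taking expectations in (19), and using (20) outside the event (21), we obtain

$$\big|(Fx_{n+1})_{s+1}-G^sM^{-1/2}\big|\le\Big(\frac s{P^3}+\frac2P\Big)(12G)^sM^{-1/2}\le\frac12G^sM^{-1/2}$$

for large $s$, because $K>12$. Finally, (18) and $G\ge8$ give $r_n\ge\nu G^sM^{-1/2}/6\ge2^{3s/2}/12$. ∎

**Theorem 4.1.** *There are $\eta>0$ and a nondecreasing sequence $\gamma_n\to\infty$ with $\gamma_n=O(n^{1/2-\eta})$ such that, for every $N\ge2$,*

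$$\limsup_{n\to\infty}E_n(\infty)=\infty .$$

*Finite-dimensional affine systems suffice, with dimensions and Lipschitz constants depending on $n$.*

*Proof.* Take the sequence constructed above and $n=P^{14}-1$, with $s$ large. Lemma 4.2 covers the parameters with $\delta\le P^{-3}$. For the others, apply Lemma 2.1 on $W$ with $\Lambda=\gamma_n=\nu$ and $\theta^2=1/(2P^6)$. It gives a second system for which

$$r_n\ge\frac{\nu\theta\delta}4\ge\frac{(K/2)^s}{4\sqrt2}.$$

Neither system depends on $\{\alpha_j\}$. Their orthogonal sum, with initial vectors divided by $\sqrt2$, belongs to $\mathcal M(\infty)$. Its residual at step $n$ tends to infinity with $s$, uniformly in $\{\alpha_j\}$. ∎

## 5. Conclusion

For regular proximal parameters, the best worst-case residual of the PRPXP method on $\mathcal M(L)$ has order $\min\{L,\gamma_n/\sqrt{n+1}\}$, and $\alpha_n=7N\gamma_n/(n+1)$ attains it. For the square-root parameters of [1], the optimal order is $n^{-1/4}$ on inverse-strongly monotone systems, while Lipschitz monotone systems have no uniform rate.

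For arbitrary nondecreasing parameters, $\gamma_n=o(\sqrt n)$ remains necessary for a uniform rate, but it is not sufficient when $L=\infty$. We have not settled whether it is sufficient for finite $L$ without regularity. The exponent $\eta$ in Theorem 4.1 is very small and has not been optimized.
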